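# Score Estimation for Non-Log-Concave Distributions: The Curse of Dimensionality Begins Where Log-Concavity Ends

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the inner step of diffusion-based Monte Carlo samplers. Given an unnormalized density $e^{-V}$ on $\mathbb R^d$ and a point $X_t$ drawn from the forward process, one must estimate the score at $X_t$ or sample the denoising posterior. If $\nabla V$ is $L$-Lipschitz, the posterior is log-concave up to time $t^*=\frac12\ln(1+1/L)$, and both tasks take polynomially many zeroth-order queries. Since only typical inputs matter, one might expect this window to extend further. We prove that it does not. At every fixed $t>t^*$, both tasks have query complexity $e^{\Theta(d)}$. The lower bound allows derivatives of every order, knowledge of the global minimizer, exponentially many samples from the target, and a squared score error proportional to $d$. For potentials given by an explicit formula, both tasks become NP-hard at the same time $t^*$. The proofs rest on a construction of slowly varying functions whose values are erased by Gaussian noise of any prescribed variance above $1/L$.

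## 1 Introduction

Sampling from a density $p\propto e^{-V}$ using evaluations of the potential $V$ is a basic task in statistics and scientific computing. It is well understood when $p$ is log-concave or satisfies an isoperimetric inequality. For multimodal targets, a recent line of work simulates the reverse of a noising diffusion and estimates the required scores by Monte Carlo [1–5].

He, Rojas and Tao [1] isolate the difficult step. Their meta-algorithm, Denoising Diffusion Monte Carlo (DDMC), calls an oracle that samples the law of $X_0$ given $X_t$. The rest of the algorithm has polynomial cost. At small $t$ this conditional law is log-concave, and RDMC [2] and SLIPS [3] sample it with Langevin-type chains. At arbitrary $t$, the algorithm ZOD-MC of [1] uses rejection sampling, with a cost bound exponential in $d$. Some exponential cost is unavoidable, because sampling $p$ is itself exponentially hard [7, 8]. Those lower bounds do not say where along the diffusion the cost arises. We ask: *at what time does the oracle become expensive?*

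Log-concavity suggests the time $t^*=\frac12\ln(1+1/L)$, but there are reasons to doubt it. Log-concavity concerns every point of space, whereas DDMC needs accuracy only on average over $X_t\sim p_t$. Such an input is a noisy copy of a true sample, so it indicates where the mass is. Moreover $\mathbb E_p\nabla^2V\succeq0$, so a typical sample cannot see the most negative curvature in all directions.

We show that $t^*$ is nevertheless the exact answer. Our contributions are the following.

- We construct **hidden spins** (Proposition 1). These are slowly varying functions of $X_0$ about which $X_t$ reveals almost nothing, at any prescribed $t>t^*$. They let us place a hard discrete problem inside a smooth density without revealing its solution in the input.
- We prove an **exponential query lower bound at every $t>t^*$** (Theorem 1). It covers posterior sampling, score estimation, and sampling $p$ from a perfect initialization at time $t$.
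- We prove **NP-hardness at every $t>t^*$** for explicit potentials (Theorem 2).

A simple upper bound (Proposition 2) completes the threshold, stated in Corollary 1. Table 1 compares these results with earlier ones.

| Result | Access to the target | Noise level | Cost of the oracle or score |
|---|---|---|---|
| Log-concave inner loop [2, 3] | first-order | fixed $\ell<1$ | polynomial |
| Rejection step of ZOD-MC [1] | zeroth-order, $\min V$ | any $\ell$ | $(1+\ell)^{d/2}$ times an input-dependent factor |
| Consequence of [7, 8] | first-order | some unspecified time | $e^{\Omega(d)}$ |
| Cryptographic bounds [9, 10] | samples only | a range of times | conditionally superpolynomial |
| Proposition 2 | zeroth-order | $\ell\le1$; fixed $\ell>1$ | polynomial; $\ell^{d/2}e^{o(d)}$ |
| Theorem 1 | any order, and samples | **every $\ell>1$** | $e^{\Omega(d)}$ |
| Theorem 2 | explicit formula | **every $\ell>1$** | NP-hard |

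*Table 1. Here $\ell=L(e^{2t}-1)$, so that $t>t^*$ exactly when $\ell>1$.*

## 2 Preliminaries

We write $\varphi_s$ for the density of $\mathcal N(0,sI)$ and $C$ for universal constants. A potential is $L$-smooth if its gradient is $L$-Lipschitz. We always assume that $e^{-V}$ is integrable.

### 2.1 Diffusion Model and Restricted Gaussian Oracle

The Ornstein–Uhlenbeck process started at $X=X_0\sim p$ satisfies $X_t=e^{-t}X+\sqrt{1-e^{-2t}}\,\xi$, where $\xi$ is an independent standard Gaussian. Let $p_t$ be the law of $X_t$. Observing $X_t$ is equivalent to observing
$$Y=e^tX_t=X+\sqrt\eta\,\xi,\qquad \eta=e^{2t}-1.$$
The law of $X$ given $Y=y$ is
$$\nu_y(dx)\propto\exp\Big(-V(x)-\frac{\|x-y\|^2}{2\eta}\Big)dx .$$
Sampling from $\nu_y$ is the restricted Gaussian oracle (RGO) of [12], and it is the oracle that DDMC requires. The denoiser $D(y)=\mathbb E[X\mid Y=y]$ determines the score through Tweedie's formula:
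$$D(y)=y+\eta\nabla\ln(p*\varphi_\eta)(y),\qquad \nabla\ln p_t(x)=\frac{e^{-t}D(e^tx)-x}{1-e^{-2t}} .$$

An algorithm receives the random input $Y$. It returns either a sample $\hat X$ or a score estimate $\hat s$, which corresponds to an estimate $\hat D$ of $D(Y)$. We measure the two errors by
$$\mathcal T=\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(\hat X\mid Y),\nu_Y\big),\qquad 
\mathcal E=(1-e^{-2t})\,\mathbb E\|\hat s-\nabla\ln p_t(X_t)\|^2=\frac{\mathbb E\|\hat D-D(Y)\|^2}{\eta}.$$
Thus $\mathcal T$ is the total variation distance between $(\hat X,Y)$ and $(X,Y)$. Up to normalization, $\mathcal E$ is the $L^2(p_t)$ error in the convergence theorem of [1]. The trivial estimate $\hat s=0$ has $\mathcal E\le d$.

Both errors are invariant under dilation and translation. So only $\ell=L\eta$ matters, and in constructions and proofs we take $L=1$ and $\eta=\ell$. For $\ell>1$ we put $\delta=1-1/\ell$.

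### 2.2 Query Model and Log-Concave Subroutines

A zeroth-order query returns $V(x)$. In our lower bounds, a query may return any information determined by $V$ on arbitrarily small neighborhoods of $x$, such as all derivatives that exist there. Algorithms may be adaptive and randomized.

For upper bounds we use a standard fact. It follows by approximately locating the minimizer with finite-difference gradient descent and then applying [13].

**Fact 1.** *Let $W$ be $L_-$-strongly convex and $L_+$-smooth, and let $L_\pm$ and a point $z$ be given. One can sample the density proportional to $e^{-W}$ within total variation $\varepsilon$. One can also estimate $\int e^{-W}$ within a factor $1\pm\varepsilon$ with probability $1-\zeta$. The number of evaluations of $W$ and arithmetic operations is polynomial in $d$, $L_+/L_-$, $1/\varepsilon$, $\ln(1/\zeta)$ and $\ln(2+\|\nabla W(z)\|/\sqrt{L_-})$.*

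## 3 The Threshold for Denoising Diffusion Monte Carlo

Section 3.1 introduces the construction, Section 3.2 states the lower bounds, and Section 3.3 gives the upper bound and the resulting threshold. All proofs are in Appendix B.

### 3.1 Hidden Spins

For $\ell<1$, the measure $\nu_y$ is strongly log-concave. Hence every 1-Lipschitz function of $X$ has conditional variance at most $\ell/(1-\ell)$ given $Y$, and slowly varying functions of $X$ can be read from the input. We show that this can fail completely at any $\ell>1$.

***A rare well beside a cliff.*** For parameters $1\le a\ll b$, let $v:\mathbb R\to\mathbb R$ be the $C^1$ function with $v(0)=v'(0)=0$ and
$$v''=\tfrac12\ \text{ on }(-\infty,a),\qquad v''=-1\ \text{ on }(a,b),\qquad v''=1\ \text{ on }(b,\infty).$$
It has a shallow well at $0$, a concave cliff on $(a,b)$, and a deep well at $u^*=2b-3a/2$. Let $q\propto e^{-v}$, and let $\alpha=q((-\infty,a))$ be the mass of the shallow well.

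Along the cliff, $q(u)$ grows roughly like $e^{u^2/2}$. The chance that noise carries $u$ back to the origin decays like $e^{-u^2/(2\ell)}$. When $\ell>1$ the growth wins. An observation near $0$ is then far more likely to have come from the cliff than from the shallow well.

***Spins.*** Take $n$ coordinates with $1\le n\alpha\le2$. With constant probability, one of them lies in the shallow well. After noise is added, many more appear to lie there, so this event is hard to detect. To obtain a smooth indicator of it, let $S(u)=6u^5-15u^4+10u^3$ on $[0,1]$, extended by $0$ to the left and $1$ to the right. For $x,x'\in\mathbb R^n$ define
$$\chi(u)=S(2-2u/a),\qquad \sigma(x)=S\Big(\sum_{i=1}^n\chi(x_i)\Big),\qquad \tau(x,x')=\sigma(x)-\sigma(x').$$
In dimension $d\ge2nm$, apply $\tau$ to $m$ disjoint blocks of $2n$ coordinates. This gives the spin vector $\boldsymbol\tau(x)\in[-1,1]^m$.

Call a $C^2$ function $H$ on $[-1,1]^m$ *$\theta$-regular* if $\max_j|\partial_jH|\le\theta$ and $\|\nabla^2H\|_{\rm op}\le\theta$ everywhere. Set
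$$V_H(x)=\sum_{i=1}^dv(x_i)-H(\boldsymbol\tau(x)),\qquad p_H\propto e^{-V_H}.$$

**Proposition 1.** *Let $\ell>1$, $\theta\ge1$ and $\omega\in(0,1)$. There are integers $a,b,n$ with*
$$b^2\le C\delta^{-2}\big(\theta+\ln(1/\omega)\big),\qquad 1/\alpha\le n\le2e^{2b^2},$$
*such that the following hold for all $m\ge1$, all $d\ge2nm$ and all $\theta$-regular $H$.*

1. *$V_H$ is 1-smooth, its unique minimizer is $(u^*,\dots,u^*)$, and each coordinate of $p_H$ has density at most $e^\theta q$.*
2. *Under $q^{\otimes d}$ the spins are independent and symmetric, with $\mathbb P(\tau_j=1)\ge e^{-4}$.*
3. *$\mathrm{TV}(p_H*\varphi_\ell,\ q^{\otimes d}*\varphi_\ell)\le\sqrt{m\omega}$.*

**Remark 1.** The interaction strength $\theta$ is arbitrary. It affects the block size but not the smoothness constant, which is why the construction reaches the exact threshold.

### 3.2 Hardness After the Threshold

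**Theorem 1.** *There is a universal constant $C_0$ with the following property. Suppose $\ell=L(e^{2t}-1)>1$, put*
$$\kappa=\ell^{-1}\exp(-C_0/\delta^2),$$
*and let $d\ge2$ satisfy $\kappa d\ge\ln d$. There is a finite family $\mathcal F$ of $L$-smooth potentials on $\mathbb R^d$, each with unique minimizer $0$, minimum value $0$ and second moment $O_\ell(d/L)$, such that every algorithm making at most $e^{\kappa d}$ queries fails as follows.*

*(a) Given $X_t$ and up to $e^{\kappa d}$ further independent samples from $p$, it has posterior sampling error $\mathcal T\ge1-e^{-\kappa d}$ for some $V\in\mathcal F$.*

*(b) Given the same data, it has score error $\mathcal E\ge\kappa d$ for some $V\in\mathcal F$.*

*(c) Given only up to $e^{\kappa d}$ independent samples from $p_t$, its output law is at total variation distance at least $1-e^{-\kappa d}$ from $p$ for some $V\in\mathcal F$.*

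In the proof, $H$ rewards spin vectors close to a word of a random code. The input $Y$ carries enough information to identify its codeword from the list of codewords, so the true score depends on that codeword. However, $Y$ says little about any individual spin. Without the list, the algorithm cannot find the region in which that codeword affects $V$.

**Remark 2** (Consequences for DDMC). These targets satisfy Assumptions 1 and 2 of [1], and the minimum of $V$ is known, as ZOD-MC requires. Part (b) also covers the $W_2$-accurate oracle of DDMC. If an oracle has mean squared $W_2$ error at most $\kappa\eta d/2$, the average of $N$ of its outputs has $\mathcal E\le\kappa d/2+3d/N$. Each call must therefore cost $\Omega(\kappa e^{\kappa d})$ queries. Part (c) shows that even a perfect initialization of the reverse process is insufficient once it is placed after $t^*$.

The threshold persists when nothing about $V$ is hidden. Below, a *formula* is a circuit with rational constants, arithmetic operations and comparisons. An algorithm reads polynomially many bits of $Y$.

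**Theorem 2.** *Let $\ell>1$ be rational. There is $\varepsilon_0(\ell)>0$ such that, unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no randomized polynomial-time algorithm achieves $\mathcal T\le0.9$, or $\mathcal E\le\varepsilon_0$, at noise variance $\ell$ for every 1-smooth potential given by a formula.*

A reduction must supply an input distributed as a noisy sample from a target that it cannot itself sample. Part 3 of Proposition 1 makes this possible.

### 3.3 Complexity of the Oracle

For the upper bound, we use importance resampling only to bridge the part of the noise beyond the log-concave range.

> **Algorithm 1: Resampling from the threshold** (with $L=1$)
>
> **Input:** $y$, $\ell$, $N$.
> 1. Set $s=\min\{\ell,d/(d+1)\}$ and $g=e^{-V}*\varphi_s$.
> 2. Draw $z_1,\dots,z_N$ independently from $\mathcal N(y,(\ell-s)I)$. Estimate each $g(z_i)$ using Fact 1.
> 3. Choose an index $J$ with probability proportional to these estimates.
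> 4. Using Fact 1, return a sample from the density proportional to $e^{-V(x)}\varphi_s(x-z_J)$.

**Proposition 2.** *Let $\varepsilon\in(0,1/2)$ and $\ell_+=\max\{\ell,1\}$. For every $L$-smooth $V$, one can achieve $\mathcal T\le\varepsilon$, and also $\mathcal E\le\varepsilon$, with an expected number of zeroth-order queries and arithmetic operations at most*
$$\mathrm{poly}(d/\varepsilon)\;\ell_+^{d/2}\exp\Big(C\sqrt{d\,\ln\ell_+\,\ln(d/\varepsilon)}\Big).$$

For fixed $\ell<1$ this is the known log-concave case. The extension is a routine importance sampling estimate in the spirit of [24].

**Corollary 1.** *Fix $L,t>0$. Over $L$-smooth potentials on $\mathbb R^d$, the query complexity of achieving $\mathcal T\le1/4$, and that of achieving $\mathcal E\le1/4$, is*
$$\mathrm{poly}(d)\quad\text{if }t\le\tfrac12\ln(1+1/L),\qquad\qquad e^{\Theta(d)}\quad\text{if }t>\tfrac12\ln(1+1/L).$$

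**Remark 3** (What is not determined). The cost remains polynomial for $\ell\le1+O(\ln d/d)$, and it is at least $e^{\sqrt d/2}$ for $1+C/\sqrt{\ln d}\le\ell\le2$. We do not determine the behavior between these ranges, or the exact exponential rate. The constant $C_0$ is very large, so the instances are not suitable for numerical experiments.

**Comparison to RDMC, RSDMC and ZOD-MC.** For general smooth targets, no inner sampler has a longer polynomial window than the log-concave one available to RDMC and SLIPS. The exponential dimension dependence of the rejection step in ZOD-MC can be removed up to $t^*$, and at no later fixed time. RSDMC [4] and the sampler of [6] avoid exponential cost by assuming that $\nabla\ln p_t$ is uniformly Lipschitz for all $t$. He and Zhang [8] showed that this assumption is strictly stronger than smoothness of $V$. Theorem 1 identifies the time from which some additional assumption is necessary.

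## References

[1] Ye He, K. Rojas, M. Tao. Zeroth-order sampling methods for non-log-concave distributions: alleviating metastability by denoising diffusion. arXiv:2402.17886.

[2] X. Huang, H. Dong, Y. Hao, Y.-A. Ma, T. Zhang. Reverse diffusion Monte Carlo. arXiv:2307.02037.

[3] L. Grenioux, M. Noble, M. Gabrié, A. Durmus. Stochastic localization via iterative posterior sampling. ICML, 2024.

[4] X. Huang, D. Zou, H. Dong, Y.-A. Ma, T. Zhang. Faster sampling without isoperimetry via diffusion-based Monte Carlo. COLT, 2024.

[5] A. Vacher, O. Chehab, A. Korba. Sampling from multi-modal distributions with polynomial query complexity in fixed dimension via reverse diffusion. arXiv:2501.00565.

[6] Yuchen He, Z. Lei, J. Shao, C. Zhang. Improved sampling algorithms and functional inequalities for non-log-concave distributions. arXiv:2507.11236.

[7] R. Ge, H. Lee, A. Risteski. Beyond log-concavity: provable guarantees for sampling multi-modal distributions using simulated tempering Langevin Monte Carlo. NeurIPS, 2018.

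[8] Yuchen He, C. Zhang. On the query complexity of sampling from non-log-concave distributions. arXiv:2502.06200.

[9] M. J. Song. Cryptographic hardness of score estimation. arXiv:2404.03272.

[10] S. Chewi, A. Kalavasis, A. Mehrotra, O. Montasser. DDPM score matching and distribution learning. arXiv:2504.05161.

[11] A. Montanari, V. Vu. Computational bottlenecks for denoising diffusions. arXiv:2503.08028.

[12] Y. T. Lee, R. Shen, K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. COLT, 2021.

[13] L. Lovász, S. Vempala. Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. FOCS, 2006.

[14] J. Fan, B. Yuan, Y. Chen. Improved dimension dependence of a proximal algorithm for sampling. COLT, 2023.

[15] S. Chewi, A. Wibisono. Complexity of non-log-concave sampling in Fisher information. arXiv:2605.15859.

[16] R. Vence-Nogueira. The dimension-free query complexity of exact Gaussian tilting. arXiv:2612.35381.

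[17] S. Gupta, A. Jalal, A. Parulekar, E. Price, Z. Xun. Diffusion posterior sampling is computationally intractable. arXiv:2402.12727.

[18] Z. Xun, E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857.

[19] M. Ben-Or, N. Linial. Collective coin flipping, robust voting schemes and minima of Banzhaf values. FOCS, 1985.

[20] I. Benjamini, G. Kalai, O. Schramm. Noise sensitivity of Boolean functions and applications to percolation. Publ. Math. IHÉS 90, 1999.

[21] R. Eldan, F. Koehler, O. Zeitouni. A spectral condition for spectral gap: fast mixing in high-temperature Ising models. Probab. Theory Relat. Fields 182, 2022.

[22] A. Galanis, A. Kalavasis, A. V. Kandiros. On sampling from Ising models with spectral constraints. RANDOM, 2024.

[23] P. Berman, M. Karpinski. On some tighter inapproximability results. ICALP, 1999.

[24] S. Chatterjee, P. Diaconis. The sample size required in importance sampling. Ann. Appl. Probab. 28, 2018.

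[25] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.

[26] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities.* Oxford, 2013.

## A Related Works on the Hardness of Denoising

The closest query lower bounds are [7, 8]. They hide mass in a region that the algorithm cannot find, and we use the same indistinguishability principle. Their algorithms are not given a noisy sample from that region, and their results do not locate a threshold in time.

The cryptographic bounds [9, 10] concern learning scores from samples, without access to $V$. Montanari and Vu [11] study diffusion samplers for priors whose denoising problem has a conjectured information–computation gap. Gupta et al. [17] prove hardness of inverse problems when scores are available, and Xun and Price [18] bound the number of score evaluations that a sampler needs.

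For smooth potentials, efficient RGO implementations such as [14, 15] use step sizes below $1/L$. For $G$-Lipschitz potentials and worst-case inputs, Vence-Nogueira [16] determines the cost as $\Theta((1+G\sqrt\eta)e^{\eta G^2/8})$ for large $\eta G^2$. That cost is dimension-free and has no threshold in $\eta$.

Our spins are modeled on the tribes function [19], a standard example of noise sensitivity [20]. The new ingredient is the cliff, which makes a slowly varying function noise sensitive just above variance $1/L$. The codebook argument uses classical random coding. Ising models provide a discrete analogue of our conclusion: there, a spectral condition sufficient for fast sampling [21] is also computationally sharp [22].

## B Proofs

### B.1 Proofs of Section 3.1

Take $a=\lceil60\sqrt\theta\rceil$. Let $b$ be the least integer such that
$$b\ge24a/\delta\qquad\text{and}\qquad \iota:=8e^{-\delta^2b^2/1536}\le\omega e^{-4\theta}/8 .$$
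This gives the stated bound on $b^2$. Direct integration shows that $v(u)=u^2/4$ for $u\le a$, and
$$v(u)=-\tfrac12u^2+\tfrac32au-\tfrac34a^2\quad(a\le u\le b),\qquad v(u^*)=\tfrac38a^2-(b-\tfrac32a)^2 .$$
Thus $500a^2\le-v(u^*)\le b^2$. The normalizer $Z=\int e^{-v}$ satisfies $e^{500a^2}\le Z\le e^{2b^2}$, and $\sqrt\pi\le\alpha Z\le2\sqrt\pi$. Consequently
$$e^{-2b^2}\le\alpha\le1/100,\qquad q((-\infty,0])\ge\alpha/2 .$$
Let $n$ be any integer with $1\le n\alpha\le2$.

**Lemma 1.** *Let $U\sim q$, $Y=U+\sqrt\ell\,\xi$ and $w(y)=\mathbb P(U<a\mid Y=y)$. Then $\mathbb E\,w(Y)^2\le\alpha\iota$.*

*Proof.* We have $\mathbb E\,w(Y)^2=\alpha\,\mathbb E[w(Y)\mid U<a]$. Put $T=\delta b/16$.

Given $U<a$, the variable $U$ is $\mathcal N(0,2)$ conditioned on an event of probability at least $1/2$. Since $2+\ell\le3\ell$,
$$\mathbb P\big(|Y|>T\sqrt\ell\ \big|\ U<a\big)\le4e^{-T^2/6}=\iota/2 .$$
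If $|y|\le T\sqrt\ell$ and $u\in[b-1,b]$, then
$$-v(u)-\frac{(u-y)^2}{2\ell}\ \ge\ \frac\delta2(b-1)^2-\frac32ab-bT-\frac{T^2}2\ \ge\ \frac{\delta b^2}4 .$$
Here we used $(b-1)^2\ge0.9b^2$ and $\frac32ab\le\delta b^2/16$. In Bayes' formula
$$w(y)=\frac{\int_{-\infty}^ae^{-v(u)-(u-y)^2/(2\ell)}\,du}{\int_{\mathbb R}e^{-v(u)-(u-y)^2/(2\ell)}\,du},$$
the numerator is at most $2\sqrt\pi<4$ and the denominator is at least $e^{\delta b^2/4}$. Hence $w(y)\le\iota/2$ for such $y$. ∎

**Proof of Proposition 1.** *Part 1.* The function $S$ is $C^2$ with $|S'|\le2$ and $|S''|\le6$. Since $S\ge0$, Taylor's formula gives $(S')^2\le12S$. Hence $(\chi')^2\le48\chi/a^2$ and $|\chi''|\le24/a^2$.

The first two derivatives of $\sigma$ vanish where $\sum_i\chi(x_i)\ge1$. Elsewhere $\sum_i\chi'(x_i)^2\le48/a^2$. Therefore, for every $n$,
$$\|\nabla\sigma\|^2\le192/a^2,\qquad\|\nabla^2\sigma\|_{\rm op}\le(6\cdot48+2\cdot24)/a^2=336/a^2 .$$
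Let $B=H\circ\boldsymbol\tau$. The spins depend on disjoint blocks, so the chain rule gives
$$\|\nabla^2B\|_{\rm op}\le\frac{384\,\|\nabla^2H\|_{\rm op}+336\max_j|\partial_jH|}{a^2}\le\frac15 .\tag{1}$$
Row and column $i$ of $\nabla^2B$ vanish when $x_i\ge a$. Away from the hyperplanes $x_i\in\{a,b\}$, the Hessian of $V_H$ thus splits into two blocks. One is diagonal with entries $\pm1$, and the other is within $1/5$ of $\frac12I$. Since $V_H$ is $C^1$, it is 1-smooth.

Changing one coordinate changes one spin by at most 1, and so changes $B$ by at most $\theta$. This proves the density bound. It also shows that moving a coordinate $x_i<a$ to $u^*$ strictly lowers $V_H$, because $v(x_i)\ge0$ and $v(u^*)<-\theta$. On $[a,\infty)^d$ the function $B$ is constant, so the unique minimizer is $(u^*,\dots,u^*)$.

*Part 2.* Independence and symmetry follow from the definition. We have $\sigma=0$ if all $n$ coordinates are at least $a$, and $\sigma=1$ if some coordinate is at most $0$. Hence
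$$\mathbb P(\sigma=0)\ge(1-\alpha)^n\ge0.12,\qquad\mathbb P(\sigma=1)\ge1-e^{-1/2}\ge0.39 .$$
The product exceeds $e^{-4}$.

*Part 3.* We may assume $m\omega\le1$. Let $X\sim q^{\otimes d}$, $Y=X+\sqrt\ell\,\xi$ and $G(y)=\mathbb E[e^{B(X)}\mid Y=y]$. The density of $p_H*\varphi_\ell$ with respect to the law of $Y$ is $G/\mathbb EG$.

For each of the $2nm$ coordinates on which $B$ depends, define $G_i$ like $G$, but with $X_i$ replaced by $a$ inside $B$. Given $Y$, the coordinates of $X$ are independent, so $G_i$ does not depend on $y_i$. The replacement changes $B$ only if $X_i<a$, and then by at most $\theta$. Thus
$$|G-G_i|\le e^\theta w(y_i)\,G_i,\qquad G_i\le e^\theta G .$$
The coordinates of $Y$ are independent. The Efron–Stein inequality [26] and Lemma 1 give
$$\mathrm{Var}\,G\le\sum_i\mathbb E(G-G_i)^2\le e^{2\theta}\sum_i\mathbb E\,w(Y_i)^2\;\mathbb EG_i^2\le2nm\,\alpha\iota\,e^{4\theta}\,\mathbb EG^2\le\frac{m\omega}2\,\mathbb EG^2 .$$
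Hence $\mathrm{Var}\,G\le m\omega\,(\mathbb EG)^2$, and the Cauchy–Schwarz inequality finishes the proof. ∎

### B.2 Properties of One Block

In this subsection and the next, fix $\lambda=50$, $\theta=1000$ and $\omega=1/400$. Then $b^2\le C/\delta^2$ and $n\le e^{C/\delta^2}$. On one block, define the probability measures
$$\mu_\pm=z^{-1}e^{\pm\lambda\tau}q^{\otimes2n}.$$
By Proposition 1(2), the normalizer $z$ is the same for both signs, and $z\ge e^{\lambda-4}$. Put
$$f_\pm=\mu_\pm*\varphi_\ell,\qquad f=\frac{f_++f_-}2,\qquad\beta=\frac{f_+-f_-}{f_++f_-}.$$

**Lemma 2.** *Let $c$ be a uniform sign, $X\sim\mu_c$ and $Y=X+\sqrt\ell\,\xi$, so that $\mathbb E[c\mid Y]=\beta(Y)$. Then $\mathbb E|\beta(Y)|\le0.1$. Moreover, both*
$$\rho:=\mathbb E\,\beta(Y)^2\qquad\text{and}\qquad\gamma:=\ell^{-1}\,\mathbb E\big\|\mathbb E[X\mid Y,c]-\mathbb E[X\mid Y]\big\|^2$$
*are at least $\ell^{-1}e^{-C/\delta^2}$.*

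*Proof.* We have $\mathbb E|\beta(Y)|=\mathrm{TV}(f_+,f_-)$. Proposition 1(3), with $m=1$ and $H(u)=\pm\lambda u$, bounds this by $2\sqrt\omega=0.1$.

For a lower bound, let $h_\pm q$ be the density of $X_1$ under $\mu_\pm$. Since $\sigma$ is nonincreasing in $x_1$, the function $h_+$ is nonincreasing and $h_-$ is nondecreasing. Under $q^{\otimes n}$, fixing $x_1=0$ forces $\sigma=1$, while fixing $x_1=a$ leaves $\sigma=0$ with probability at least $0.12$. Hence $h_+(0)-h_+(a)\ge0.12(1-e^{-\lambda})\ge0.1$.

The function $k(u)=\mathbb P(u+\sqrt\ell\,\xi_1\le0)$ is decreasing, with $k(0)-k(a)\ge1/(5\sqrt\ell)$. For independent $U,U'\sim q$, we have $\mathrm{Cov}_q(k,h)=\frac12\mathbb E[(k(U)-k(U'))(h(U)-h(U'))]$. Testing on the event $\{Y_1\le0\}$ gives
$$\mathrm{TV}(f_+,f_-)\ge\mathrm{Cov}_q(k,h_+)-\mathrm{Cov}_q(k,h_-)\ge\frac{\mathbb P(U\le0)\,\mathbb P(U'\ge a)}{50\sqrt\ell}\ge\frac\alpha{200\sqrt\ell}.$$
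Since $\rho\ge\mathrm{TV}(f_+,f_-)^2$, the bound on $\rho$ follows.

Next, $f_\pm=(1\pm\beta)f$ and $\mathbb E\beta(Y)=0$. Tweedie's formula yields
$$\gamma=\ell\int\frac{\|\nabla\beta\|^2}{1-\beta^2}\,f\ \ge\ \frac{\ell\rho}{C_P(f)},$$
where $C_P$ denotes the Poincaré constant. We bound it using standard rules [25].

Let $\tilde v'$ equal $v'$ outside $[-b,3b]$ and interpolate linearly inside. Then $\tilde v''\ge3/8$, and $v-\tilde v$ has oscillation at most $Cb^2$. The Bakry–Émery criterion and the Holley–Stroock perturbation lemma give $C_P(q)\le e^{Cb^2}$. Taking products does not increase $C_P$. Reweighting by $\cosh(\lambda\tau)$ multiplies it by at most $e^\lambda$, and convolution with $\varphi_\ell$ adds at most $\ell$. Thus $C_P(f)\le\ell e^{Cb^2}$, which proves the bound on $\gamma$. ∎

### B.3 Proof of Theorem 1

Put $\Lambda=\kappa d\ge\ln d$, $m=\lfloor d/(2n)\rfloor$, $Q=\lfloor e^\Lambda\rfloor$ and $M=\lceil e^{30\Lambda}\rceil$. The hypothesis implies $d\ge(\ln2)/\kappa$. For $C_0$ large enough, $d$ therefore exceeds both $2n$ and any required universal constant, and Lemma 2 gives
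$$m\ge\rho m\ge1000\Lambda,\qquad\gamma m\ge2\Lambda .\tag{2}$$

**Step 1: the family.** Call a codebook $c^1,\dots,c^M\in\{\pm1\}^m$ *separated* if $\langle c^k,c^l\rangle\le m/2$ for all $k\ne l$. By Hoeffding's inequality, independent uniform codewords fail to be separated with probability at most $M^2e^{-m/8}$.

Let $\Psi(u)=\int_{-\infty}^uS(10r-8)\,dr$. Then $\Psi=0$ on $(-\infty,0.8]$ and $\Psi(u)=u-0.85$ on $[0.9,\infty)$. Also $0\le\Psi'\le1$ and $0\le\Psi''\le20$. Define
$$H(u)=\lambda m\sum_{k=1}^M\Psi\big(\langle c^k,u\rangle/m\big),\qquad R_c(x)=\langle c,\boldsymbol\tau(x)\rangle/m .$$
For a separated codebook and $u\in[-1,1]^m$,
$$\langle c^k+c^l,u\rangle\le m+\langle c^k,c^l\rangle\le1.5m .$$
So at most one codeword has $\langle c^k,u\rangle\ge0.8m$. It follows that $H$ is $\theta$-regular, and $H(0)=0$.

Let $\mathcal F$ consist of the potentials $V_H$ for separated codebooks. By Proposition 1(1), a common translation and additive constant give the normalization in the theorem, and the second moments are $O_\ell(d)$. We keep the untranslated coordinates.

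**Step 2: the target is nearly a mixture of product measures.** Let $\mu_c=z^{-m}e^{\lambda mR_c}q^{\otimes d}$. Under $\mu_c$ the blocks are independent with laws $\mu_{c_j}$. Since $z\ge e^{\lambda-4}$ and $\lambda=50$,
$$\mu_c(R_c<0.9)\le e^{0.9\lambda m}z^{-m}\le e^{-m}.\tag{3}$$
For a separated codebook, compare $e^{H\circ\boldsymbol\tau}$ with $F=\sum_ke^{\lambda m(R_{c^k}-0.85)}$. If some $R_{c^k}\ge0.9$, then $e^{H\circ\boldsymbol\tau}$ equals the $k$th term of $F$, and every other term is at most 1. Otherwise, both functions lie in $[0,Me^{0.05\lambda m}]$. Thus they always differ by at most $Me^{0.05\lambda m}$.

On the other hand, $\int F\,dq^{\otimes d}\ge Me^{(0.15\lambda-4)m}$. After normalization,
$$\mathrm{TV}\Big(p_H,\ \frac1M\sum_k\mu_{c^k}\Big)\le e^{-m}.\tag{4}$$

**Step 3: an ideal experiment.** In the *real* experiment, the codebook is uniform among separated codebooks. The point $X$ and the $Q$ training samples are independent draws from $p_H$, and queries are answered by $V_H$. The *ideal* experiment is as follows.

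- Draw independent uniform codewords and a uniform index $I$. Put $c=c^I$ and draw $X\sim\mu_c$.
- Draw the training samples from the uniform mixture of the $\mu_{c^k}$ with $k\ne I$.
- Answer queries using the potential from which the $I$th term of $H$ has been deleted.

In both experiments $Y=X+\sqrt\ell\,\xi$. In the ideal one, $(c,X,Y)$ is independent of the other codewords, the training samples and the algorithm's randomness. So the queries and the output are functions of $Y$ and of variables independent of $(c,X,Y)$.

Given $Y$, the signs $c_j$ are independent with means $\beta(Y^{(j)})$, where $Y^{(j)}$ is the $j$th block. By Lemma 2 and Hoeffding's inequality, $\sum_j|\beta(Y^{(j)})|\le0.3m$ except with probability $e^{-0.08m}$. When this bound holds, Hoeffding's inequality gives, for every fixed $x$,
$$\mathbb P\big(R_c(x)\ge0.8\mid Y\big)\le e^{-m/8}.\tag{5}$$
Hence all ideal queries and the ideal output have $R_c<0.8$, except with probability $e^{-0.08m}+(Q+1)e^{-m/8}$.

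Knowledge of the codebook, in contrast, suffices to recover $c$. Let $\hat c(y)$ be a codeword maximizing $(\mu_{c^k}*\varphi_\ell)(y)$. We have $\int\sqrt{f_+f_-}=\int\sqrt{1-\beta^2}\,f\le1-\rho/2$. Markov's inequality applied to the square root of each likelihood ratio gives
$$\mathbb P(\hat c(Y)\ne c)\le M\Big(\frac12+\frac12\int\sqrt{f_+f_-}\Big)^m\le Me^{-\rho m/4}.$$

**Step 4: coupling.** By (4), we can couple the experiments so that the codebook, $X$ and the training samples agree, except with probability
$$M^2e^{-m/8}+(Q+1)e^{-m}+Q/M .$$
Use the same noise and the same internal randomness. The two potentials coincide on the open set $\{R_c<0.8\}$. If all ideal queries lie in this set, the two runs are identical, by induction on the queries.

Summing the failure probabilities and using (2) and (3), we obtain an event $\mathcal G$ of probability at least $1-e^{-20\Lambda}$ on which the experiments agree and
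$$\hat c(Y)=c,\qquad R_c(X)\ge0.9,\qquad R_c(\text{output})<0.8 .$$

**Step 5: proof of (a).** For each codebook, consider the set $\{(x,y):R_{\hat c(y)}(x)\ge0.8\}$. On $\mathcal G$ it contains $(X,Y)$ but not $(\hat X,Y)$. The average of $\mathcal T$ over separated codebooks is therefore at least $1-2e^{-20\Lambda}\ge1-e^{-\Lambda}$.

**Step 6: proof of (b).** Let $\Pi$ be the projection onto the ball of radius $d\sqrt\ell$ around $Y$. For any random point $W$,
$$\|\Pi W-X\|^2\le\ell(d+\|\xi\|)^2 .$$
By Cauchy–Schwarz, an event of probability at most $d^{-20}$ contributes at most $C\ell d^{-8}$ to $\mathbb E\|\Pi W-X\|^2$. This applies to the complement of $\mathcal G$ and to the event $\{\|\xi\|>d\}$. Outside the latter event, $\|\Pi W-X\|\le\|W-X\|$.

Let $D_c$ be the denoiser of $\mu_c$, and let $D$ be that of $p_H$. In the ideal experiment, $\Pi\hat D$ uses only $Y$ and independent randomness. Hence
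$$\mathbb E_{\rm real}\|\hat D-X\|^2\ge\mathbb E_{\rm ideal}\|\Pi\hat D-X\|^2-C\ell d^{-8}\ge\mathbb E_{\rm ideal}\big\|\mathbb E[X\mid Y]-X\big\|^2-C\ell d^{-8}.$$
For each codebook, $D$ minimizes the mean squared error among functions of $Y$. Hence
$$\mathbb E_{\rm real}\|D(Y)-X\|^2\le\mathbb E_{\rm real}\|\Pi D_{\hat c(Y)}(Y)-X\|^2\le\mathbb E_{\rm ideal}\big\|\mathbb E[X\mid Y,c]-X\big\|^2+C\ell d^{-8}.$$
Subtract the second inequality from the first. By orthogonality of conditional expectation, the left side is $\ell$ times the average of $\mathcal E$ over codebooks. By independence of the blocks, the two ideal errors differ by $\ell m\gamma$. So the average of $\mathcal E$ is at least $m\gamma-Cd^{-8}\ge\Lambda$.

**Step 7: proof of (c).** Modify the ideal experiment. Draw the $Q$ noisy samples from $Q$ distinct, uniformly chosen components, and answer queries using $\sum_iv(x_i)$. The cost of coupling the data is at most $M^2e^{-m/8}+Qe^{-m}+Q^2/M$.

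Given the component indices and the noisy samples, each codeword has independent entries. Their means vanish for unused codewords, and are as in Step 3 for used ones. By (5), all queries and the output satisfy $\max_kR_{c^k}<0.8$, except with probability $Qe^{-0.08m}+M(Q+1)e^{-m/8}$.

As in Step 4, the real output therefore satisfies $\max_kR_{c^k}<0.8$ with probability at least $1-e^{-20\Lambda}$. By (3) and (4), this set has $p_H$-measure at most $2e^{-m}$. Averaging over codebooks proves (c). ∎

### B.4 Proof of Theorem 2

We use the following gap problem [23]. There is a rational $\Delta\in(0,1)$ for which it is NP-hard to decide, given a graph with $m$ vertices and maximum degree 3 and a number $K$, whether its maximum cut is at least $K$ (YES) or at most $K-\Delta m$ (NO). We may assume that $m$ is large.

**The reduction.** Let $\mathrm{Cut}(u)=\frac12\sum_{\{i,j\}\in E}(1-u_iu_j)$, where $E$ is the edge set. This function is multilinear, so its maximum over $[-1,1]^m$ equals the maximum cut. Take
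$$H=(10/\Delta)\,\mathrm{Cut},\qquad\theta=15/\Delta,\qquad\omega=10^{-4}/m,\qquad d=2nm .$$
Then $H$ is $\theta$-regular. By Proposition 1, $d=m^{O_\ell(1)}$ and
$$\mathrm{TV}(p_H*\varphi_\ell,\ q^{\otimes d}*\varphi_\ell)\le0.01 .\tag{6}$$
The potential $V_H$ has a formula of polynomial size. By one-dimensional numerical integration, we can find $n$ in polynomial time. We can likewise sample polynomially many bits of $q^{\otimes d}*\varphi_\ell$ with negligible error.

In a YES instance, Proposition 1(2) gives $\int e^{H\circ\boldsymbol\tau}dq^{\otimes d}\ge e^{-4m}e^{10K/\Delta}$. Hence
$$p_H\big(\mathrm{Cut}\circ\boldsymbol\tau<K-\Delta m/2\big)\le e^{4m-5m}=e^{-m}.\tag{7}$$

**Posterior sampling.** Run the sampler on $Y\sim q^{\otimes d}*\varphi_\ell$, and accept if $\mathrm{Cut}(\boldsymbol\tau(\hat X))>K-\Delta m$. A NO instance is never accepted. By (6) and (7), a YES instance is accepted with probability at least $1-0.9-0.01-e^{-m}\ge0.05$. Repetition gives $\mathsf{NP}\subseteq\mathsf{BPP}$.

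**Score estimation.** Add one coordinate $x_0$, and define
$$h(x)=S\Big(2+\frac{2(\mathrm{Cut}(\boldsymbol\tau(x))-K)}{\Delta m}\Big),\qquad\tilde V(x_0,x)=V_H(x)+\frac{x_0^2}4-\frac{S(x_0)h(x)}{20}.$$
The chain rule gives $\|\nabla h\|=O(m^{-1/2})$ and $\|\nabla^2h\|_{\rm op}=O(1/m)$. These derivatives involve only coordinates with $x_i<a$. On those coordinates together with $x_0$, (1) shows that $\nabla^2\tilde V$ is within $0.3+O(m^{-1/2})$ of $\frac12I$. So $\tilde V$ is 1-smooth for large $m$.

Write $\tilde p\propto e^{-\tilde V}$, denote its noisy observation by $(Y_0,Y)$, and let $\tilde D$ be the $x_0$-coordinate of its denoiser. For $r\in[0,1]$, let $D^r$ be the one-dimensional denoiser of the density proportional to $e^{-u^2/4+rS(u)/20}$. Conditioning on the original coordinates $X$ gives
$$\tilde D(Y_0,Y)=\mathbb E\big[D^{h(X)}(Y_0)\mid Y_0,Y\big].$$
Here $D^0(y)=2y/(2+\ell)$. The functions $D^0$ and $D^1$ differ, since a denoiser determines the noisy density and hence the prior. By continuity, $|D^1-D^0|\ge g$ on some compact interval $\mathcal J$ with rational endpoints, for some rational $g>0$. Both depend only on $\ell$.

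In a NO instance $h\equiv0$, so $\tilde D=D^0(Y_0)$. In a YES instance, (7) gives $\tilde p(h\ne1)\le e^{1/20}e^{-m}$. Since $D^r(y)$ is bounded for $(r,y)\in[0,1]\times\mathcal J$,
$$\mathbb E\big[|\tilde D-D^1(Y_0)|\,\mathbf 1\{Y_0\in\mathcal J\}\big]=O_\ell(e^{-m}).$$

Draw $Y_0$ uniformly from $\mathcal J$ and, independently, $Y\sim q^{\otimes d}*\varphi_\ell$. Accept if the estimate of $\tilde D$ is at distance at least $g/2$ from $D^0(Y_0)$.

By (6), replacing the law of $Y$ with $p_H*\varphi_\ell$ changes probabilities by at most $0.01$. Since $\tilde p\ge e^{-1/20}\,\mathcal N(0,2)\otimes p_H$, the resulting input law is at most $O_\ell(1)$ times $\tilde p*\varphi_\ell$. The test can fail only if the estimate differs from $\tilde D$ by at least $g/4$ or, in a YES instance, $|\tilde D-D^1(Y_0)|\ge g/4$. By Markov's inequality, its failure probability is at most
$$0.01+O_\ell(\varepsilon_0)+O_\ell(e^{-m}).$$
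This is below $1/3$ for small $\varepsilon_0(\ell)$ and large $m$. ∎

### B.5 Proofs of Section 3.3

**Proof of Proposition 2.** The potential $V+\|\cdot-z\|^2/(2s)$ is $1/d$-strongly convex with condition number at most $2d+1$, so Fact 1 applies. If $s=\ell$, no resampling is needed. Otherwise put $r=\ell/s\le(1+1/d)\ell_+$.

*The weights.* Write $Y'=X+\sqrt s\,\xi'$ and $Y=Y'+\sqrt{\ell-s}\,\xi''$. The law $P_y$ of $Y'$ given $Y=y$ has density
$$w_y(z)=\frac{(p*\varphi_s)(z)}{(p*\varphi_\ell)(y)}$$
with respect to $\mathcal N(y,(\ell-s)I)$. Let $W=\varphi_s(Y'-X)/\varphi_\ell(Y-X)$. Integrating over $X$ given $(Y',Y)$ shows that $\mathbb E[w_Y(Y')/W]=1$.

The standard Gaussian vectors $(Y-X)/\sqrt\ell$ and $(Y'-X)/\sqrt s$ have correlation $r^{-1/2}$, and their sum and difference are independent. Therefore
$$\ln W=\tfrac d2\ln r+\sqrt{1-1/r}\,\langle\xi_1,\xi_2\rangle$$
for independent standard Gaussian vectors $\xi_1,\xi_2$. Since $\mathbb Ee^{u\langle\xi_1,\xi_2\rangle}=(1-u^2)^{-d/2}$, the sub-gamma tail bound [26] gives $\langle\xi_1,\xi_2\rangle\le\sqrt{2d\ln(1/\varepsilon)}+\ln(1/\varepsilon)$ with probability at least $1-\varepsilon$. Together with Markov's inequality for $w_Y(Y')/W$, this shows that with probability at least $1-2\varepsilon$,
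$$w_Y(Y')\le A:=\varepsilon^{-2}r^{d/2}\exp\sqrt{2d\ln r\,\ln(1/\varepsilon)} .$$

*Resampling.* Fix $y$ and a set $F$. Let $\bar w=N^{-1}\sum_iw_y(z_i)$, and let $\bar w_F$ be the same sum restricted to $z_i\in F$. Then $\bar w_F/\bar w\ge\bar w_F-(\bar w-1)_+$. Since $\mathbb E\bar w=1$, selection with exact weights satisfies
$$\mathbb P(z_J\in F)\ge P_y(F)-\mathbb E(1-\bar w)_+ .$$
Discarding weights above $A$ and bounding the variance of the rest gives
$$\mathbb E(1-\bar w)_+\le P_y(w_y>A)+\sqrt{A/N}.$$
Take $N=\lceil A/\varepsilon^2\rceil$, and apply Fact 1 with accuracy $\varepsilon$ and $\zeta=\varepsilon/N$. The estimated weights and the final draw add $O(\varepsilon)$ to the error. Averaging over $Y$ gives $\mathcal T\le C\varepsilon$, and we rescale $\varepsilon$.

*Cost.* Integration by parts gives $\mathbb E\|\nabla V(X)\|^2\le d$. Hence $\mathbb E\|\nabla V(z_i)\|\le\sqrt d+\sqrt{2\ell d}$. The total expected cost is at most $N\cdot\mathrm{poly}(d,1/\varepsilon,\ln\ell_+)$, which has the claimed form.

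*The score.* Run the sampler $N'$ times. Project each output onto the ball of radius $R\sqrt\ell$ around $Y$, and average. Separating the variance, the sampling bias and the projection bias gives
$$\mathcal E\le3\big(R^2/N'+4R^2\,\mathcal T+3d^2/R^2\big).$$
Choosing $R$, $N'$ and $1/\mathcal T$ polynomial in $d/\varepsilon$ gives $\mathcal E\le\varepsilon$. ∎

**Proof of Corollary 1.** Stop either algorithm of Proposition 2 after $Cd^2$ times its expected cost bound, and return $Y$ if it has not finished. If this happens with probability $\zeta\le1/(Cd^2)$, it adds at most $\zeta$ to $\mathcal T$ and at most $\sqrt{3d^2\zeta}$ to $\mathcal E$. This gives the upper bounds with a fixed query budget. The lower bounds are parts (a) and (b) of Theorem 1. ∎
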